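# A short complexity proof for the Mizuno-Todd-Ye infeasible-interior-point method with arc-search over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the $\mathcal O(r\log\varepsilon^{-1})$ iteration bound of Yang and Zhang for their arc-search predictor-corrector infeasible-interior-point method. Here $r$ is the rank of the Euclidean Jordan algebra and $\varepsilon$ is the factor by which the residuals and the duality gap are reduced. We assume that the constraint operator is surjective, that the starting point lies in a Frobenius neighborhood of fixed width $\gamma\le1/4$, and that it dominates a complementary optimal pair up to a fixed factor $\Psi$. This includes the original setting. The proof controls the predictor by a single scalar, which is bounded by one identity. A separate argument based on the same identity shows that, under the same assumptions and for $\varepsilon\le1/2$, the unchanged algorithm needs only $\mathcal O(\sqrt r\log\varepsilon^{-1})$ iterations.

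**MSC:** 90C05; 90C25; 90C51

**Keywords:** symmetric optimization; infeasible-interior-point method; arc-search; predictor-corrector; iteration complexity

## 1 Introduction

Our aim is to simplify the proof of the main theorem of Yang and Zhang [1, Theorem 4.14]. It states that an infeasible-interior-point method (infeasible-IPM) for symmetric optimization (SO), started at a sufficiently large multiple of the identity, stops within $\mathcal O(r\log\varepsilon^{-1})$ iterations.

The method descends from the predictor-corrector algorithm of Mizuno, Todd and Ye (MTY-PC) [2] for linear optimization (LO). Infeasible starting points were analyzed in [3–6], where Mizuno and Potra reached bounds linear in the dimension. IPMs were extended to symmetric cones in [7–10], and bounds linear in $r$ for other infeasible-IPMs appear in [11, 12]. Roos [13] gave a simplified analysis of a different infeasible-IPM, which takes full Newton steps.

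Searching along an ellipse is an idea of Y. Yang [14]. Apart from [1], the closest work is that of Y. Yang and Yamashita [15], who treat the same algorithm for LO. Both analyses bound the first derivative of the arc through a measure of the distance to feasibility. For this central estimate, [1] refers to techniques from a thesis and [15] invokes a lemma of Kojima [16]. Both then estimate each product of first and second derivatives, verify a quartic inequality, and obtain interiority by continuation.

We keep the classical division into predictor and corrector, and shorten the argument in three ways.

- The first derivative is bounded directly by the scalar $g=(\langle x^*,s\rangle+\langle x,s^*\rangle)/\mu$, and one identity bounds $g$. Distances to feasibility and minimum-norm solutions of the constraints are not needed.
- The movement along the arc is estimated as a single displacement. This replaces the separate product estimates and the quartic inequality.
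- Interiority along the guaranteed part of the arc, and after the corrector, follows from a norm bound.

Some ingredients are borrowed. The orthogonality relation behind our identity is the standard device of [3–6]. The exchange of primal and dual roles in Lemma 4.2 is familiar from the feasible affine-scaling direction [17]. The corrector estimate is that of [2], in the scaled form used in [18].

The identity also yields an $\mathcal O(\sqrt r\log\varepsilon^{-1})$ bound for fixed $\gamma$ and $\Psi$ and $\varepsilon\le1/2$. That order is known for infeasible starts through a self-dual embedding [19] or a different path [20], but we have not found it for the present method. It does not conflict with the counterexample of Gu and Roos [21]. Their example concerns a worst-case estimate governing a fixed step size, whereas we bound adaptive steps on average.

Section 2 collects the algebraic facts and Section 3 states the algorithm. Sections 4.1–4.3 prove the theorem of [1]. Section 4.4, which that proof does not use, gives the sharper bound.

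## 2 Euclidean Jordan algebra

Let $(\mathcal J,\circ)$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, cone of squares $\mathcal K$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. We write $\|\cdot\|$ for the induced (Frobenius) norm and $x\preceq y$ for $y-x\in\mathcal K$. The operators $L_xy=x\circ y$ and $Q_x=2L_x^2-L_{x^2}$ are self-adjoint. We use the following textbook facts [22, Chapters II–IV].

- **(a)** The cone $\mathcal K$ is self-dual. If $x$ has eigenvalues $\lambda_1,\dots,\lambda_r$, then $\|x\|^2=\sum\lambda_i^2$. Moreover, $x$ lies in $\mathcal K$ (in $\operatorname{int}\mathcal K$) exactly when all $\lambda_i$ are nonnegative (positive).
- **(b)** For $p\in\operatorname{int}\mathcal K$, the operator $Q_p$ is invertible and maps $\mathcal K$ onto itself. Also $Q_{Q_px}=Q_pQ_xQ_p$ and $\det(Q_px)=\det(p)^2\det(x)$.
- **(c)** (Peirce decomposition) For each $x$, the algebra is an orthogonal sum of subspaces $\mathcal J_{ij}$, $i\le j$, on which $L_x$ and $Q_x$ act as the scalars $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$.

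Consequently, for $v\in\operatorname{int}\mathcal K$, $u\in\mathcal K$ and $x,y\in\mathcal J$,
$$
\|x\circ y\|\le\|x\|\|y\|,\qquad \lambda_{\min}(v)\|y\|\le\|v\circ y\|,\qquad \lambda_{\min}(v)\|u\|\le\langle v,u\rangle. \tag{1}
$$
The first two inequalities follow from (c). The third follows from $\|u\|\le\operatorname{tr}u$ and $\lambda_{\min}(v)e\preceq v$. Also, $v+y\in\operatorname{int}\mathcal K$ whenever $\|y\|<\lambda_{\min}(v)$.

The next lemma is due to Schmieta and Alizadeh [9]. We include a proof.

**Lemma 2.1** *Let $x,s,p\in\operatorname{int}\mathcal K$, $\mu>0$, $\tilde x=Q_px/\sqrt\mu$ and $\tilde s=Q_p^{-1}s/\sqrt\mu$. Then*
$$\|Q_{x^{1/2}}s/\mu-e\|\le\|\tilde x\circ\tilde s-e\|,$$
*with equality if $\tilde x=\tilde s$.*

*Proof* Both $Q_{x^{1/2}}s/\mu$ and $\tilde x\circ\tilde s$ have trace $\langle x,s\rangle/\mu$, so it suffices to compare their norms. By (b), (c) and $\lambda_i\lambda_j\le(\lambda_i+\lambda_j)^2/4$,
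$$\|Q_{x^{1/2}}s/\mu\|^2=\langle s,Q_xs\rangle/\mu^2=\langle\tilde s,Q_{\tilde x}\tilde s\rangle\le\|L_{\tilde x}\tilde s\|^2.$$
If $\tilde x=\tilde s$, the last two quantities both equal $\operatorname{tr}(\tilde x^4)$. □

## 3 Preliminaries and algorithm

### 3.1 The SO problem and its scaling

Let $A:\mathcal J\to\mathbb R^m$ be linear and surjective, and consider
$$
\min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad \max\{\langle b,y\rangle: A^*y+s=c,\ s\in\mathcal K\}.
$$
For $z=(x,y,s)$, put $r_p=Ax-b$, $r_d=A^*y+s-c$ and $\mu=\langle x,s\rangle/r$. Fix $0<\gamma\le1/4$ and let
$$\mathcal N_F(\gamma)=\{z: x,s\in\operatorname{int}\mathcal K,\ \|Q_{x^{1/2}}s-\mu e\|\le\gamma\mu\}.$$

**Assumption A** The starting point $z^0$ lies in $\mathcal N_F(\gamma)$. There are a primal-dual feasible triple $(x^*,y^*,s^*)$ and a number $\Psi>0$ with
$$\langle x^*,s^*\rangle=0,\qquad x^*\preceq\Psi x^0,\qquad s^*\preceq\Psi s^0.$$

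This covers the setting of [1]. There both problems are strictly feasible, so optimal pairs exist and have zero gap. The start is $x^0=s^0=\rho^0e$, where $\Psi\rho^0$ bounds the eigenvalues of some optimal pair. We do not need the further lower bound on $\rho^0$ imposed in [1, Remark 2].

For $x,s\in\operatorname{int}\mathcal K$, the Nesterov-Todd point $p=[Q_{x^{1/2}}(Q_{x^{1/2}}s)^{-1/2}]^{-1/2}$ satisfies $Q_px=Q_p^{-1}s$ [7, 9]. For any $\mu>0$, *scaling at $(x,s,\mu)$* means applying $Q_p/\sqrt\mu$ to primal vectors and $Q_p^{-1}/\sqrt\mu$ to dual slack vectors. We mark the images by a tilde and put $v=\tilde x=\tilde s$.

Scaling preserves $\mathcal K$ and divides primal-dual inner products by $\mu$. It therefore takes $\ker A$ and $\operatorname{range}A^*$ to a subspace $\mathcal L$ and its orthogonal complement $\mathcal L^\perp$. Let $P$ and $P^\perp$ be the orthogonal projections onto these subspaces.

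### 3.2 The predictor and the corrector

The following are the steps of [1], with $\mu$ normalized and the invertible operator $L_v$ cancelled where possible. Scale at the current $(x,s,\mu)$ and solve
$$A\dot x=r_p,\qquad A^*\dot y+\dot s=r_d,\qquad d_x+d_s=v, \tag{2}$$
$$A\ddot x=0,\qquad A^*\ddot y+\ddot s=0,\qquad v\circ(h_x+h_s)=-2\,d_x\circ d_s, \tag{3}$$
where $d_x,d_s,h_x,h_s$ are the scaled forms of $\dot x,\dot s,\ddot x,\ddot s$. The predictor follows the arc
$$z(\theta)=z-\dot z\sin\theta+\ddot z\,(1-\cos\theta).$$
Its step $\bar\theta$ is the supremum of the angles $\theta'\in[0,\pi/2]$ such that, for all $\theta\in[0,\theta']$,
$$\tilde x(\theta),\tilde s(\theta)\in\operatorname{int}\mathcal K,\qquad \|\tilde x(\theta)\circ\tilde s(\theta)-(1-\sin\theta)e\|\le2\gamma(1-\sin\theta). \tag{4}$$

The corrector scales at $(x(\bar\theta),s(\bar\theta),(1-\sin\bar\theta)\mu)$. With $\hat v$ the common image of $x(\bar\theta)$ and $s(\bar\theta)$, it solves
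$$A\Delta x=0,\qquad A^*\Delta y+\Delta s=0,\qquad q_x+q_s=\hat v^{-1}-\hat v, \tag{5}$$
where $q_x,q_s$ are the scaled forms of $\Delta x,\Delta s$. Each of the three systems has a unique solution, because $A$ is surjective and $\mathcal J=\mathcal L\oplus\mathcal L^\perp$.

### 3.3 The MTY-PC algorithm

**Algorithm 1** Given $\varepsilon\in(0,1)$ and $z^0\in\mathcal N_F(\gamma)$, set $\phi_0=1$ and $k=0$.

- Step 1. Stop if $\phi_k\le\varepsilon$.
- Step 2 (Predictor). Solve (2) and (3) at $z^k$, and find $\bar\theta_k$ from (4).
- Step 3 (Corrector). If $\bar\theta_k<\pi/2$, solve (5). Otherwise take $\Delta z=0$. Set $z^{k+1}=z(\bar\theta_k)+\Delta z$.
- Step 4. Set $\phi_{k+1}=(1-\sin\bar\theta_k)\phi_k$, increase $k$ by one and return to Step 1.

By (2), (3) and (5), an iteration multiplies both residuals by $1-\sin\bar\theta$.

**Remark 1** By continuity, $\tilde x(\bar\theta),\tilde s(\bar\theta)\in\mathcal K$ and the inequality in (4) holds at $\bar\theta$. If $\bar\theta=\pi/2$, then $z(\bar\theta)$ has zero residuals and zero gap, and the algorithm stops at an exact solution.

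If $\bar\theta<\pi/2$, the inequality gives $\tilde x(\bar\theta)\circ\tilde s(\bar\theta)\in\operatorname{int}\mathcal K$. Neither factor can then have a zero eigenvalue, since the corresponding idempotent would be orthogonal to the product. So all of (4) holds at $\bar\theta$, which is thus the largest admissible angle, as prescribed in [1].

## 4 Complexity analysis

Assumption A is in force throughout. Call $z$ *regular* if $z\in\mathcal N_F(\gamma)$ and
$$(r_p,r_d,\mu)=\phi\,(r_p^0,r_d^0,\mu_0)\quad\text{for some }\phi\in(0,1].$$
The starting point is regular. When we scale at a regular point, Lemma 2.1 gives
$$\|v\|^2=r,\qquad\|v^2-e\|\le\gamma,\qquad\lambda_{\min}(v)\ge\sqrt{1-\gamma}>2/3. \tag{6}$$
For such a point, define
$$g(z)=\frac{\langle x^*,s\rangle+\langle x,s^*\rangle}{\mu}\ge0,\qquad M(z)=\max\{1,\|d_x\|,\|d_s\|\}.$$

### 4.1 Technical results

**Lemma 4.1** *If $z,z'$ are regular and $\mu'=(1-t)\mu$, then*
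$$\frac{\langle x,s'\rangle+\langle x',s\rangle}{\mu}=(2-t)r+t\,\bigl(g(z)-g(z')\bigr). \tag{7}$$
*Moreover, $g(z)\le(1+2\Psi)r$ for every regular $z$.*

*Proof* The vectors $x'-(1-t)x-tx^*\in\ker A$ and $s'-(1-t)s-ts^*\in\operatorname{range}A^*$ are orthogonal. Expanding their inner product and dividing by $\mu'$ gives (7).

Apply (7) to the pair $z^0,z$, for which $t=1-\phi$. By Assumption A, the left side is at least $\phi g(z)/\Psi$, and $g(z^0)\le2\Psi r$. Hence
$$(\phi/\Psi+t)\,g(z)\le\bigl(2\phi+(1+2\Psi)t\bigr)r\le(\phi/\Psi+t)(1+2\Psi)r.\qquad\square$$

**Lemma 4.2** *If $z$ is regular, then $M(z)\le\sqrt r+\frac32g(z)\le3(1+\Psi)r$.*

*Proof* By (2), the point $z-\dot z$ satisfies the linear constraints. Its scaled components are $v-d_x=d_s$ and $v-d_s=d_x$. Thus $d_s-\tilde x^*\in\mathcal L$ and $d_x-\tilde s^*\in\mathcal L^\perp$, so
$$d_x=P\tilde s^*+P^\perp(v-\tilde x^*),\qquad d_s=P(v-\tilde s^*)+P^\perp\tilde x^*.$$
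Both norms are at most $\sqrt r+\|\tilde x^*\|+\|\tilde s^*\|$. Since $\tilde x^*,\tilde s^*\in\mathcal K$, (1) and (6) give
$$\|\tilde x^*\|+\|\tilde s^*\|\le\tfrac32\langle v,\tilde x^*+\tilde s^*\rangle=\tfrac32g(z).$$
Lemma 4.1 gives the second inequality. □

### 4.2 A lower bound on $\bar\theta$

**Lemma 4.3** *If $z$ is regular, then $\sin\bar\theta\ge\sqrt\gamma/(3M(z))$.*

*Proof* For $\theta\in[0,\pi/2]$, put $t=\sin\theta$, $\kappa=1-\cos\theta\le t^2$ and $\delta=tM(z)$. We verify (4) whenever $\delta\le\sqrt\gamma/3$. In that case $t\le\delta\le1/6$.

Since $h_x\perp h_s$, (1), (3) and (6) give
$$\kappa\max\{\|h_x\|,\|h_s\|\}\le\kappa\|h_x+h_s\|\le3\kappa\|d_x\|\|d_s\|\le3\delta^2\le\delta.$$
The displacements $u_x=-td_x+\kappa h_x$ and $u_s=-td_s+\kappa h_s$ therefore have norm at most $2\delta<\lambda_{\min}(v)$. So $\tilde x(\theta)=v+u_x$ and $\tilde s(\theta)=v+u_s$ lie in $\operatorname{int}\mathcal K$. By (2) and (3),
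$$\tilde x(\theta)\circ\tilde s(\theta)-(1-t)e=(1-t)(v^2-e)-2\kappa\,d_x\circ d_s+u_x\circ u_s.$$
The right side has norm at most $(1-t)\gamma+6\delta^2$, and $6\delta^2\le2\gamma/3\le(1-t)\gamma$. □

### 4.3 The corrector and the iteration bound

**Lemma 4.4** *If $z$ is regular and $\bar\theta<\pi/2$, then the next iterate is regular and its gap is $(1-\sin\bar\theta)\mu$.*

*Proof* Apply Lemma 2.1 to $(x(\bar\theta),s(\bar\theta),(1-\sin\bar\theta)\mu)$, once with the corrector's scaling point and once with the predictor's. Together with (4), this gives $\|\hat v^2-e\|\le2\gamma$. Since $q_x\perp q_s$,
$$\|q_x-q_s\|^2=\|q_x\|^2+\|q_s\|^2=\|\hat v^{-1}-\hat v\|^2\le\frac{4\gamma^2}{1-2\gamma}\le2\gamma.$$
The new scaled components $\hat v+q_x$ and $\hat v+q_s$ equal
$$\tfrac12(\hat v+\hat v^{-1})\pm\tfrac12(q_x-q_s).$$
The first term has all eigenvalues at least $1$ and the second has norm less than $1$. So both components lie in $\operatorname{int}\mathcal K$.

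By (5), their product is $e+q_x\circ q_s$. Its trace is $r$, so the gap is multiplied by $1-\sin\bar\theta$, as are the residuals. Finally, $\|q_x\circ q_s\|\le\frac12(\|q_x\|^2+\|q_s\|^2)\le\gamma$, and Lemma 2.1 puts the new point in $\mathcal N_F(\gamma)$. □

**Theorem 4.5** *Let $A$ be surjective, let $0<\gamma\le1/4$ and $0<\varepsilon<1$, and let Assumption A hold. Then Algorithm 1 is well defined and stops after at most*
$$\bigl\lceil 9(1+\Psi)\gamma^{-1/2}\,r\log\varepsilon^{-1}\bigr\rceil$$
*iterations. Its final point satisfies $x^k,s^k\in\mathcal K$ and*
$$\|r_p^k\|\le\varepsilon\|r_p^0\|,\qquad\|r_d^k\|\le\varepsilon\|r_d^0\|,\qquad\mu_k\le\varepsilon\mu_0.$$

*Proof* By Lemma 4.4 and Remark 1, every iterate satisfies $(r_p^k,r_d^k,\mu_k)=\phi_k(r_p^0,r_d^0,\mu_0)$ and is either regular or an exact solution. Lemmas 4.2 and 4.3 give $\sin\bar\theta_k\ge\tau:=\sqrt\gamma/(9(1+\Psi)r)$. Hence $\phi_k\le\exp(-k\tau)$. □

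This proves [1, Theorem 4.14]. The constant is linear in $\Psi$, as it is in [1], and is smaller than the one obtained there.

### 4.4 A sharper iteration bound

Lemma 4.2 compares the current point with an optimal one. Comparing it with a later iterate instead replaces $g$ by a difference of two values of $g$, and such differences telescope.

**Lemma 4.6** *If $z,z'$ are regular and $\mu'=(1-t)\mu$ with $0<t<1$, then*
$$M(z)\le3\bigl(g(z)-g(z')\bigr)+5rt+7/t.$$

*Proof* Scale at $z$, and put $G=g(z)-g(z')$ and $D=\|\tilde x'-v\|+\|\tilde s'-v\|$. By (2), $\tilde x'-v+td_x\in\mathcal L$ and $\tilde s'-v+td_s\in\mathcal L^\perp$. Hence
$$td_x=P^\perp(v-\tilde x')+P(\tilde s'-v+tv),$$
and a symmetric formula holds for $td_s$. It follows that
$$tM(z)\le t\sqrt r+D. \tag{8}$$

To bound $D$, we use the standard barrier function $f(u)=\operatorname{tr}u-r-\log\det u$ on $\operatorname{int}\mathcal K$. For $\eta>-1$, the quantity $\eta-\log(1+\eta)=\int_0^\eta\frac{\xi}{1+\xi}\,d\xi$ is at least $\eta^2/(2+2|\eta|)$. It is at most $\eta^2$ if $|\eta|\le1/2$. Summing over the eigenvalues of $u-e$ gives
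$$f(u)\ge\frac{\|u-e\|^2}{2+2\|u-e\|}\ge\frac{\|u-e\|-1}{2},\qquad f(u)\le\frac1{16}\ \text{ if }\|u-e\|\le\frac14. \tag{9}$$

Put $\sigma=\sqrt{1-t}$, so that $0\le1-\sigma\le t$, and define
$$a_x=Q_{v^{1/2}}\tilde x'/\sigma,\quad a_s=Q_{v^{1/2}}\tilde s'/\sigma,\quad w=Q_{x^{1/2}}s/\mu,\quad w'=Q_{(x')^{1/2}}s'/\mu'.$$
By (b), $\det w=\det(v)^2$ and $\det w'=\sigma^{-2r}\det\tilde x'\det\tilde s'$. Thus $\det a_x\det a_s=\det w\det w'$. Both $w$ and $w'$ have trace $r$ and lie within $\gamma$ of $e$, so
$$-\log(\det a_x\det a_s)=f(w)+f(w')\le1/8.$$
By (7), $\sigma\operatorname{tr}(a_x+a_s)=\langle v,\tilde x'+\tilde s'\rangle=(2-t)r+tG$. Since $2-t-2\sigma=(1-\sigma)^2\le t^2$, we obtain
$$\sigma\bigl(f(a_x)+f(a_s)\bigr)\le tG+rt^2+1/8. \tag{10}$$

Now $Q_{v^{1/2}}(\tilde x'-v)=\sigma(a_x-e)+(\sigma e-v^2)$, and likewise for $\tilde s'$. By (c) and (6), the eigenvalues of $Q_{v^{1/2}}$ exceed $2/3$, and $\|\sigma e-v^2\|\le t\sqrt r+1/4$. Therefore (9) and (10) give
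$$\tfrac23D\le2+2\bigl(tG+rt^2+\tfrac18\bigr)+2t\sqrt r+\tfrac12.$$
Substituting in (8) yields $tM(z)\le3tG+3rt^2+4t\sqrt r+33/8$. The claim follows from $4t\sqrt r\le2rt^2+2$. □

**Theorem 4.7** *Under the hypotheses of Theorem 4.5, put $\Lambda=\log\varepsilon^{-1}$. Then Algorithm 1 stops after at most*
$$1+93\,\gamma^{-1/2}\sqrt{r\Lambda(\Lambda+1+\Psi)}$$
*iterations. For fixed $\gamma$ and $\Psi$ and for $\varepsilon\le1/2$, this is $\mathcal O(\sqrt r\log\varepsilon^{-1})$.*

*Proof* Suppose the algorithm performs $K+1$ iterations, where we may assume $K\ge1$. Then $z^0,\dots,z^K$ are regular and $\phi_K>\varepsilon$. Write $g_k=g(z^k)$, $M_k=M(z^k)$ and $C=3/\sqrt\gamma$. For $k<K$, let $\ell_k=\log(\mu_k/\mu_{k+1})\ge\sin\bar\theta_k$. Using Lemma 4.3, we have
$$\sum_{k<K}\ell_k<\Lambda,\qquad 1/\ell_k\le CM_k. \tag{11}$$

Let $N=\lceil14C\rceil\le15C$. For $0\le k\le K-N$, apply Lemma 4.6 to $z^k$ and $z^{k+N}$. Here $t=1-\exp(-\ell)$ with $\ell=\ell_k+\dots+\ell_{k+N-1}$, so $t\le\ell$ and $1/t\le1+1/\ell$. By the Cauchy-Schwarz inequality, $1/\ell\le N^{-2}\sum_{i=k}^{k+N-1}1/\ell_i$. With (11), this gives
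$$M_k\le3(g_k-g_{k+N})+7+\sum_{i=k}^{k+N-1}\Bigl(5r\ell_i+\frac{M_i}{2N}\Bigr).$$

Sum these inequalities over $k$. Each index $i$ occurs at most $N$ times. By Lemma 4.1 and $g\ge0$, the differences $g_k-g_{k+N}$ add up to at most $N(1+2\Psi)r$. Fewer than $N$ indices $k<K$ remain, and for them we use Lemma 4.2. Thus $T=\sum_{k<K}M_k$ satisfies
$$T\le Nr(6+9\Psi+5\Lambda)+7K+T/2,$$
so $T\le270\,Cr(\Lambda+1+\Psi)+14K$. By the Cauchy-Schwarz inequality and (11),
$$K^2\le\sum_{k<K}\ell_k\sum_{k<K}\frac1{\ell_k}\le C\Lambda T\le270\,C^2r\Lambda(\Lambda+1+\Psi)+14\,C\Lambda K.$$
Hence
$$K\le14C\Lambda+17C\sqrt{r\Lambda(\Lambda+1+\Psi)}\le31C\sqrt{r\Lambda(\Lambda+1+\Psi)}.\qquad\square$$

## 5 Conclusion

Under Assumption A, the $\mathcal O(r\log\varepsilon^{-1})$ bound of Yang and Zhang follows from the identity (7), a projection formula, and one estimate for each of the two steps. For fixed $\gamma$ and $\Psi$ and $\varepsilon\le1/2$, applying (7) between iterates improves the bound to $\mathcal O(\sqrt r\log\varepsilon^{-1})$. That improvement relies on the adaptive predictor step, and we do not claim it for methods with a fixed step size.

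## References

1. Yang, X, Zhang, Y: A Mizuno-Todd-Ye predictor-corrector infeasible-interior-point method for symmetric optimization with the arc-search strategy. *J. Inequal. Appl.* **2017**, 291 (2017)
2. Mizuno, S, Todd, MJ, Ye, Y: On adaptive-step primal-dual interior-point algorithms for linear programming. *Math. Oper. Res.* **18**, 964-981 (1993)
3. Kojima, M, Megiddo, N, Mizuno, S: A primal-dual infeasible-interior-point algorithm for linear programming. *Math. Program.* **61**, 263-280 (1993)
4. Zhang, Y: On the convergence of a class of infeasible interior-point methods for the horizontal linear complementarity problem. *SIAM J. Optim.* **4**, 208-227 (1994)
5. Mizuno, S: Polynomiality of infeasible-interior-point algorithms for linear programming. *Math. Program.* **67**, 109-119 (1994)
6. Potra, FA: A quadratically convergent predictor-corrector method for solving linear programs from infeasible starting points. *Math. Program.* **67**, 383-406 (1994)
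7. Nesterov, Y, Todd, MJ: Primal-dual interior-point methods for self-scaled cones. *SIAM J. Optim.* **8**, 324-364 (1998)
8. Faybusovich, L: Linear systems in Jordan algebras and primal-dual interior-point algorithms. *J. Comput. Appl. Math.* **86**, 149-175 (1997)
9. Schmieta, SH, Alizadeh, F: Extension of primal-dual interior point algorithms to symmetric cones. *Math. Program.* **96**, 409-438 (2003)
10. Rangarajan, BK: Polynomial convergence of infeasible-interior-point methods over symmetric cones. *SIAM J. Optim.* **16**, 1211-1229 (2006)
11. Gu, G, Zangiabadi, M, Roos, C: Full Nesterov-Todd step infeasible interior-point method for symmetric optimization. *Eur. J. Oper. Res.* **214**, 473-484 (2011)
12. Yang, X, Zhang, Y, Liu, H, Pei, Y: A Mizuno-Todd-Ye predictor-corrector infeasible-interior-point method for linear programming over symmetric cones. *Numer. Algorithms* **72**, 915-936 (2016)
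13. Roos, C: An improved and simplified full-Newton step $O(n)$ infeasible interior-point method for linear optimization. *SIAM J. Optim.* **25**, 102-114 (2015)
14. Yang, Y: A polynomial arc-search interior-point algorithm for linear programming. *J. Optim. Theory Appl.* **158**, 859-873 (2013)
15. Yang, Y, Yamashita, M: An $\mathcal O(nL)$ infeasible-interior-point algorithm for linear programming. arXiv:1506.06365 (2015)
16. Kojima, M: Basic lemmas in polynomial-time infeasible-interior-point methods for linear programs. *Ann. Oper. Res.* **62**, 1-28 (1996)
17. Monteiro, RDC, Tsuchiya, T: A new iteration-complexity bound for the MTY predictor-corrector algorithm. *SIAM J. Optim.* **15**, 319-347 (2005)
18. Roos, C, Terlaky, T, Vial, J-P: *Theory and Algorithms for Linear Optimization: An Interior Point Approach*. Wiley, Chichester (1997)
19. Ye, Y, Todd, MJ, Mizuno, S: An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm. *Math. Oper. Res.* **19**, 53-67 (1994)
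20. Karimi, M, Tunçel, L: Primal-dual interior-point methods for domain-driven formulations. arXiv:1804.06925 (2018)
21. Gu, G, Roos, C: Counter example to a conjecture on infeasible interior-point methods. *Optimization Online* (2008)
22. Faraut, J, Korányi, A: *Analysis on Symmetric Cones*. Oxford University Press, New York (1994)
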